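\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Elow}{\underline{E}}
\newcommand{\Eup}{\overline{E}}
\newcommand{\Gs}{\Gamma^{\sharp}}

\title{Exactly Optimal Best Arm Identification\\ in Multi-Armed Bandits with a Fixed Budget:\\ Small Gaps and the Closest Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best arm identification with any number $K$ of Gaussian arms. The lower bound of \citet{KCG} involves only the best arm and one competitor, and for $K\ge3$ no static allocation reaches it. We show that a single strategy attains it exactly whenever the suboptimal arms have distinct means and the top gap is small enough, even if the variances are unknown within known bounds. With a common variance it suffices, for every $K$, that the top gap be at most one third of each gap between suboptimal arms. Conversely, every strategy that is optimal under a small gap is limited by the closest pair of arms, even when both are suboptimal. Hence one third cannot be replaced by a number larger than one. For three arms with a common variance, we attain this closest-pair bound at every instance, while ranking all the arms. It follows that fixed-budget ranking of such arms has a complexity if and only if $K\le3$. For $K=3$, this complexity is strictly better than the static oracle at every instance.
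\end{abstract}

\section{Introduction}
This paper concerns \emph{best arm identification (BAI) with a fixed budget} for $K\ge2$ Gaussian arms \citep{ABM}. A \emph{bandit model} is a tuple $\nu=(\mathcal N(\mu_a,\sigma_a^2))_{a\in[K]}$. At each time $t\le T$, an agent selects an arm $A_t$ using the past and observes a fresh draw $X_t$ from that arm. At time $T$ it recommends an arm $\hat a_T$. A \emph{strategy} specifies a sampling rule and a recommendation rule for every budget $T$. We write $\mathcal M$ for the set of models that have a unique best arm $a^*=a^*(\nu)$ and satisfy the variance bounds of Assumption~\ref{asm}.

A strategy is \emph{consistent} if $\Pbb_\nu(\hat a_T\ne a^*)\to0$ for all $\nu\in\mathcal M$. We measure it by the limit inferior $\Elow(\nu)$ and the limit superior $\Eup(\nu)$ of
\[
-\frac1T\log\Pbb_\nu(\hat a_T\neq a^*),
\]
and write $E(\nu)$ when they agree. As is customary, ``lower bound'' and ``upper bound'' refer to the error probability, so a lower bound limits the exponent from above. Define
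\[
\rho_{ab}=\frac{|\mu_a-\mu_b|}{\sigma_a+\sigma_b},\qquad
\Gamma(\nu)=\min_{a\ne a^*}\frac{\rho_{a^*a}^2}{2},\qquad
\Gs(\nu)=\min_{a\neq b}\frac{\rho_{ab}^2}{2}.
\]
The last minimum runs over \emph{all} pairs of arms. Let $\Delta$ be the gap between the two largest means. Let $\gamma$ be the smallest gap between two suboptimal arms, with $\gamma=\infty$ if $K=2$.

By the argument of \citet{KCG}, no consistent strategy has an exponent above $\Gamma(\nu)$. For two arms with known variances, the allocation of \citet{Neyman} attains this bound. \citet{Kato22} study two arms with unknown variances and match the bound in the limit $\Delta\to0$. In their Section~6.3, they suggest that this might extend to more arms when the top two are close.

Later work on the existence of an optimal strategy for $K\ge3$ has been negative. It uses the weaker benchmark of the \emph{static oracle}, the best fixed allocation for the true model \citep{GJ}. Even this benchmark cannot be met at all models \citep{Degenne,Goldberger}. To reach $\Gamma(\nu)$, a strategy must discard $K-2$ arms at no cost in the exponent, without being told which arms they are.

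Our main contribution is to show that this can be done, and to determine its price.
\begin{enumerate}
\item[(i)] We construct one strategy, NA-Vote, with $E(\nu)=\Gamma(\nu)$ whenever $\gamma>0$ and $\Delta$ is below an explicit threshold. The equality holds at a fixed gap, for every $K$, and with unknown variances. With a common variance the condition is $\Delta\le\gamma/3$ (Theorem~\ref{thm:vote} and Corollary~\ref{cor:vote}).
\item[(ii)] Every strategy that is optimal in the small-gap limit satisfies $\Eup(\nu)\le\Gs(\nu)$ at every model (Theorem~\ref{thm:lower}). With a common variance, it is therefore suboptimal whenever $\Delta>\gamma$.
\item[(iii)] For three arms with a common variance, a second strategy has $E(\nu)=\Gs(\nu)$ at every model. It is thus uniformly best among the strategies in (ii). For $K\ge4$, no strategy attains $\Gs$ everywhere (Theorems~\ref{thm:three} and \ref{thm:four}).
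\item[(iv)] The second strategy recovers the full ranking with the same exponent, and for this task it is uniformly best among \emph{all} consistent strategies. This gives a fixed-budget problem whose complexity exists and differs from the static oracle (Corollary~\ref{cor:rank}).
\end{enumerate}
Table~\ref{tab} places these results next to earlier ones.

\begin{table}[t]
\centering\small
\caption{Attainment of the lower bounds in Gaussian bandits.}
\label{tab}
\begin{tabular}{|l|c|c|l|}
\hline
 & Arms & Variances & Result\\ \hline
\citet{KCG} & $2$ & known & $E=\Gamma$ everywhere\\ \hline
\citet{Kato22} & $2$ & unknown, bounded & $\Elow/\Gamma\to1$ as $\Delta\to0$\\ \hline
\citet{Goldberger} & $\ge3$ & common & static oracle missed at some model\\ \hline
Corollary~\ref{cor:vote} & any & unknown, bounded & $E=\Gamma$ for small $\Delta$, if $\gamma>0$\\ \hline
Corollary~\ref{cor:vote} & any & common & $E=\Gamma$ for $\Delta\le\gamma/3$\\ \hline
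Theorem~\ref{thm:three} & $3$ & common & $E=\Gs$ everywhere\\ \hline
\end{tabular}
\end{table}

Both upper bounds come from deterministic inequalities. We show that, on every sequence of observations, an error forces the batch statistics to have a large total squared deviation from the truth. One application of Gaussian concentration then gives the exact exponent.

\textbf{Organization.} Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:strategy} defines NA-Vote, and Section~\ref{sec:opt} proves its optimality. Section~\ref{sec:any} treats arbitrary gaps and ranking. Section~\ref{sec:related} discusses related work. The remaining proofs are in the appendices.

\section{Lower bound}
\label{sec:lower}
Like \citet{Kato22}, we assume known bounds on the variances. We rescale the rewards so that the upper bound is one. The means are unrestricted.

\begin{assumption}\label{asm}
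For a known constant $R\ge1$, we have $1/R\le\sigma_a\le1$ for all $a\in[K]$.
\end{assumption}

The case $R=1$ is that of a common variance. In this case our strategies are invariant under increasing affine maps of the rewards, so the common value need not be known.

The following is the $K$-armed form of Theorem~12 of \citet{KCG}.

\begin{proposition}\label{prop:kcg}
Every consistent strategy satisfies $\Eup(\nu)\le\Gamma(\nu)$ for all $\nu\in\mathcal M$.
\end{proposition}

For comparison, sampling with fixed proportions $w$ and recommending the largest sample mean gives the exponent \citep{GJ}
\begin{equation}\label{eq:static}
\min_{a\ne a^*}\frac{(\mu_{a^*}-\mu_a)^2}{2(\sigma_{a^*}^2/w_{a^*}+\sigma_a^2/w_a)}
\le\min_{a\neq a^*}\,(w_{a^*}+w_a)\frac{\rho_{a^*a}^2}{2}.
\end{equation}
The best $w$ has positive coordinates. For $K\ge3$, the static oracle is therefore strictly below $\Gamma(\nu)$.

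We next define optimality under a small gap for $K$ arms. A \emph{tie} is a model whose two largest means are equal. It is \emph{simple} if no other pair of means is equal. Almost every tie is simple.

\begin{definition}\label{def:sg}
A consistent strategy is \emph{small-gap optimal} if $\Elow(\nu)/\Gamma(\nu)\to1$ whenever $\nu\in\mathcal M$ converges, with fixed variances, to a simple tie.
\end{definition}

This condition concerns only vanishing gaps, but it restricts the strategy at every model.

\begin{theorem}[Closest-pair lower bound]\label{thm:lower}
Every small-gap optimal strategy satisfies
\[
\Eup(\nu)\le\Gs(\nu)\qquad\text{for all }\nu\in\mathcal M .
\]
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. When two arms appear to tie for first place, a small-gap optimal strategy must spend almost its whole budget on them. The other arms are then sampled so rarely that they can appear poor at no exponential cost. Thus the strategy can be misled by an apparent tie between any two arms.

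\begin{remark}[The role of simple ties]
Every neighborhood of a non-simple tie contains a model of $\mathcal M$ with $\gamma=0$. At such a model, Theorem~\ref{thm:lower} gives exponent zero. So Definition~\ref{def:sg} becomes impossible to satisfy if even one non-simple tie is added to it.
\end{remark}

\section{Proposed strategy: the NA-Vote strategy}
\label{sec:strategy}
The strategy combines the Neyman allocation (NA) between the two apparent best arms with a weighted vote. It uses $M=\lfloor\sqrt T\rfloor$ \emph{batches}, each consisting of $n=\lfloor T/M\rfloor$ consecutive draws from one arm. We assume $M>K$ and ignore any leftover budget.

\subsection{Target allocation}
Each arm $a$ has one \emph{current batch}, its most recent one. Let $m_a$ be the sample mean of this batch. Let $\hat\sigma_a$ be its sample standard deviation, computed with divisor $n$ and truncated to $[1/R,1]$. All batch means are distinct almost surely. Let $\ell$ be the arm with the largest $m_a$, which we call the \emph{leader}, and set
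\begin{equation}\label{eq:w}
g=\min_{a\ne\ell}(m_\ell-m_a),\qquad
w_\ell=\hat\sigma_\ell,\qquad
w_a=\hat\sigma_a\frac{g^2}{(m_\ell-m_a)^2}\quad(a\neq\ell).
\end{equation}
These weights are not normalized. The leader and the runner-up are in the Neyman ratio. The other arms are discounted by their inverse squared gaps, as is familiar from \citet{Chen} and \citet{ABM}.

\subsection{Sampling rule with stored batches}
A new batch receives one unit of \emph{credit}. In each stage, the credits of the current batches are spent at the rates $w_a$ until one of them reaches zero. That batch is then replaced by a new batch from the same arm, and the weights are recomputed.

\subsection{Recommendation rule with a weighted vote}
A stage of duration $\tau$ gives its leader a vote of size $\tau g$. We recommend the arm with the largest total vote. Algorithm~\ref{alg} states the whole procedure, which needs $O(K)$ operations per stage in addition to the sampling.

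\begin{algorithm}[t]
\caption{NA-Vote strategy}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Draw one batch from each arm $a$. Set $c_a=1$ and $V_a=0$.
\FOR{stage $=1$ to $M-K$}
\STATE Compute $\ell$, $g$ and $w$ from the current batches by \eqref{eq:w}.
\STATE Set $\tau=\min_a c_a/w_a$.
\STATE Set $V_\ell\leftarrow V_\ell+\tau g$, and $c_a\leftarrow c_a-\tau w_a$ for all $a$.
\STATE For one arm $a$ with $c_a=0$, draw a new current batch and set $c_a=1$.
\ENDFOR
\STATE Recommend $\hat a_T\in\arg\max_a V_a$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Stored batches]
The rate at which a batch is spent is chosen after the batch has been seen. The weights and the data to which they apply therefore agree on every sample path, including the atypical paths that cause errors. The idea of storing batches for this purpose comes from the delayed optimal tracking algorithm of \citet{KTH}.
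\end{remark}

\section{Asymptotic optimality of the NA-Vote strategy}
\label{sec:opt}
Let $\bar\rho=1/(\sqrt2R)$ if $R>1$, and $\bar\rho=\infty$ if $R=1$.

\begin{theorem}[Upper bound of the NA-Vote strategy]\label{thm:vote}
Let $K\ge2$, $\nu\in\mathcal M$, and
\begin{equation}\label{eq:rho}
\rho=\min\Big\{\sqrt{2\Gamma(\nu)},\ \frac{\gamma}{6R},\ \bar\rho\Big\}.
\end{equation}
The NA-Vote strategy is consistent and satisfies
\[
\Pbb_\nu(\hat a_T\neq a^*)\le\exp\Big(-\tfrac12\big(\rho\sqrt{n(M-K)}-2\sqrt M\,\big)_+^2\Big).
\]
In particular, $\Elow(\nu)\ge\rho^2/2$.
\end{theorem}

Near a simple tie, $\Gamma(\nu)$ tends to zero while $\gamma$ stays bounded away from zero. Combining the theorem with Proposition~\ref{prop:kcg} gives the following.

\begin{corollary}[Exact optimality]\label{cor:vote}
The NA-Vote strategy is small-gap optimal. Moreover,
\[
\lim_{T\to\infty}-\frac1T\log\Pbb_\nu(\hat a_T\ne a^*)=\min_{a\neq a^*}\frac{(\mu_{a^*}-\mu_a)^2}{2(\sigma_{a^*}+\sigma_a)^2}
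\]
whenever $\sqrt{2\Gamma(\nu)}\le\min\{\gamma/(6R),\bar\rho\}$, and no consistent strategy has a larger exponent at any such model. For $R=1$, the condition reads $\Delta\le\gamma/3$, and $\Gs(\nu)/9\le\Elow(\nu)\le\Eup(\nu)\le\Gs(\nu)$ holds at every model.
\end{corollary}

For example, take unit variances, a top gap of $1$, and all other consecutive gaps equal to $3$. The error probability is $e^{-T/8+o(T)}$, whether there are two arms or a million.

We now prove Theorem~\ref{thm:vote}.

\subsection{A deterministic inequality for one stage}
Define the \emph{discrepancy} of a batch from arm $a$ by
\[
q_a=\frac{(m_a-\mu_a)^2+(\hat\sigma_a-\sigma_a)^2}{\sigma_a^2}.
\]

\begin{lemma}\label{lem:key}
Let $\rho>0$ be given by \eqref{eq:rho}. For all distinct $m_1,\dots,m_K$ and all $\hat\sigma_1,\dots,\hat\sigma_K\in[1/R,1]$,
\[
\sum_{a\in[K]}w_a(q_a-\rho^2)\ \ge\
\begin{cases}-2\rho g&\text{if }\ell=a^*,\\ \phantom{-}2\rho g&\text{if }\ell\ne a^*.\end{cases}
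\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. In the tightest case, the two leading arms contribute $\mp2\rho g$ plus a surplus of order $g^2$. The other arms lose an amount of order $g^2$. Because their means are separated, these losses form a telescoping sum that is smaller than the surplus for every $K$.

\subsection{Gaussian concentration}
We use the following standard inequality \citep[Theorem~5.6]{BLM}. If $Z$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:conc}
\Pbb\big(f(Z)\ge\Ebb f(Z)+u\big)\le e^{-u^2/2}\qquad(u\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
If every batch mean is at distance less than $\Delta/2$ from its expectation, then $a^*$ receives all the votes. The error probability is thus at most $2Me^{-n\Delta^2/8}$, which proves consistency.

The stated bound is trivial if $\rho=0$, so let $\rho>0$. Let $q^{(i)}$ be the discrepancy of the $i$th batch, and let $p_i\in[0,1]$ be the credit spent on it. Each stage retires a fully spent batch, so $\sum_ip_i\ge M-K$. Multiplying Lemma~\ref{lem:key} by $\tau$ and summing over the stages gives
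\[
\sum_{i=1}^Mp_i\big(q^{(i)}-\rho^2\big)\ge2\rho\Big(\sum_{a\ne a^*}V_a-V_{a^*}\Big).
\]
If $\hat a_T\ne a^*$, the right side is nonnegative. An error therefore implies
\begin{equation}\label{eq:energy}
\sum_{i=1}^Mq^{(i)}\ge(M-K)\rho^2 .
\end{equation}

The variables $Z_t=(X_t-\mu_{A_t})/\sigma_{A_t}$ are independent standard Gaussians under any sampling rule. Let $Z^{(i)}\in\mathbb R^n$ be the block belonging to batch $i$, with average $\bar Z^{(i)}$. Let $S=\{z\in\mathbb R^n:\sum_jz_j=0,\ \|z\|=\sqrt n\}$. Truncation moves the estimated standard deviation toward the true one, so
\[
nq^{(i)}\le n(\bar Z^{(i)})^2+\big(\chi_i-\sqrt n\big)^2=\operatorname{dist}(Z^{(i)},S)^2,
\qquad \chi_i=\|Z^{(i)}-\bar Z^{(i)}\mathbf 1\|.
\]
We have $\Ebb\chi_i^2=n-1$, and $\operatorname{Var}\chi_i\le1$ by the Gaussian Poincar\'e inequality. Hence $\Ebb\chi_i\ge\sqrt{n-2}$ and $\Ebb(\chi_i-\sqrt n)^2\le 2n-1-2(n-2)=3$. So the $1$-Lipschitz function $f(Z)=\operatorname{dist}(Z,S^M)$ satisfies $\Ebb f(Z)\le2\sqrt M$. By \eqref{eq:energy}, an error implies $f(Z)\ge\rho\sqrt{n(M-K)}$, and \eqref{eq:conc} gives the bound. Finally, $n(M-K)/T\to1$ and $M/T\to0$.
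\end{proof}

\section{Optimality under an arbitrary gap}
\label{sec:any}
In this section $R=1$, so $\Gs(\nu)=\min_{a\ne b}(\mu_a-\mu_b)^2/8$. We ask whether one strategy can attain $\Gs$ at all models.

\subsection{Three arms: the Duel-or-Catch-up strategy}
Let $K=3$ and $M=\lfloor\sqrt T\rfloor\ge7$, and use batches of size $n=\lfloor T/(M+2)\rfloor$. Here $N_a$ denotes the number of batches from arm $a$, and $m_a$ the average of \emph{all} of them. Let $r=M-N_1-N_2-N_3$.

The strategy keeps the two largest counts equal. Suppose that arms $a,b$ both have the largest count $N$, and that the remaining arm $c$ has count $N'\le N$. We call the pair $\{a,b\}$ \emph{critical} if
\begin{equation}\label{eq:crit}
15N(2N+r)\,h^2\le rN'G^2,\qquad\text{where}\quad h=\frac{m_a-m_b}2,\quad G=\frac{m_a+m_b}2-m_c .
\end{equation}
The \emph{Duel-or-Catch-up} (DC) strategy starts with two batches from each arm. While $r>0$, it takes one of the following steps.
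\begin{itemize}
\item \emph{Duel.} If there is a critical pair, choose one and draw a batch from each of its two arms.
\item \emph{Catch-up.} Otherwise, draw a batch from every arm with the smallest count.
\end{itemize}
If the last step has more than $r$ batches, they enter the counts and averages with equal weights summing to $r$. The final counts then sum to $M$, and at most $M+2$ batches are drawn. The strategy ranks the arms by their final averages and recommends the first.

Condition \eqref{eq:crit} compares two quantities. One is the squared noise needed to erase the observed difference between $a$ and $b$ in the remaining time. The other is the largest loss that the samples already given to $c$ can cause in that comparison. The third arm is sampled in a catch-up step only when the first quantity exceeds the second.

\begin{theorem}[Upper bound of the DC strategy]\label{thm:three}
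Let $K=3$ and $R=1$, and suppose that $\rho=\min_{a\ne b}|\mu_a-\mu_b|/2>0$. Under the DC strategy,
\[
\Pbb_\nu(\text{the ranking is wrong})\le\exp\Big(-\tfrac12\big(\rho\sqrt{n(M-3)}-\sqrt{M+2}\,\big)_+^2\Big).
\]
As a BAI strategy, DC is small-gap optimal and has $E(\nu)=\Gs(\nu)$ for every $\nu\in\mathcal M$. No small-gap optimal strategy has a larger exponent at any model.
\end{theorem}

The proof rests on the following lemma, proved in Appendix~\ref{app:three}.

\begin{lemma}\label{lem:three}
Let $y_i$ be the mean of the $i$th batch and $a_i$ its arm. For every sequence of batch means on which DC returns a wrong ranking, $\sum_i(y_i-\mu_{a_i})^2\ge(M-3)\rho^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Pad the experiment to $M+2$ batches. The variables $\sqrt n(y_i-\mu_{a_i})$ form a standard Gaussian vector, whose norm has mean at most $\sqrt{M+2}$. Lemma~\ref{lem:three} and \eqref{eq:conc} give the bound, so $\Elow\ge\Gs$ on $\mathcal M$. Consistency, including at models with $\gamma=0$, follows as in Theorem~\ref{thm:vote}, since each final average is a weighted average of batch means. Near a simple tie $\Gs=\Gamma$, so DC is small-gap optimal. Theorem~\ref{thm:lower} gives the remaining claims.
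\end{proof}

For three arms with a common variance, the region where a small-gap optimal strategy can attain $\Gamma$ is thus exactly $\{\Delta\le\gamma\}$, and DC attains $\Gamma$ on all of it.

\subsection{Four or more arms}
\begin{theorem}\label{thm:four}
Let $K\ge4$ and $R=1$. There are four models with $\Delta=\gamma=2$, hence $\Gamma=\Gs=1/2$, such that every strategy has $\Elow(\nu)<1/2$ at one of them.
\end{theorem}

The proof, in Appendix~\ref{app:four}, changes the measure in two phases. The second phase depends on the allocation observed in the first.

\subsection{The complexity of ranking}
In the \emph{ranking} task, the means are distinct and the strategy must return their order. Consistency and the exponents are defined as before. Following \citet{Qin} and \citet{Degenne}, we say that the task \emph{admits a complexity} if one consistent strategy maximizes $\Elow(\nu)$ over all consistent strategies, simultaneously for all $\nu$.

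\begin{corollary}\label{cor:rank}
Ranking $K\ge2$ Gaussian arms with unit variance admits a complexity if and only if $K\le3$. The optimal exponent is then $\min_{a\neq b}(\mu_a-\mu_b)^2/8$. For $K=3$, it is strictly larger than the exponent of the static oracle at every model.
\end{corollary}

\begin{proof}
The proof of Proposition~\ref{prop:kcg}, applied to the closest pair, gives $\Eup\le\Gs$ for every consistent ranking strategy. Uniform sampling attains this for $K=2$, and DC attains it for $K=3$. The exponent of a static allocation is given by \eqref{eq:static} with the minimum taken over all pairs. For $K=3$, its maximum is strictly below $\Gs$ by the same argument as before.

Let $K\ge4$ and fix $\nu$. Consider the following strategy, tailored to $\nu$. It computes an empirical ranking from $\lfloor\sqrt T\rfloor$ draws per arm, and returns it if it agrees with the ranking of $\nu$. Otherwise it divides the remaining budget equally between two arms on which the rankings disagree. It returns the empirical ranking if the new sample means confirm the disagreement, and the ranking of $\nu$ if they do not. This strategy is consistent and has $\Elow(\nu)\ge\Gs(\nu)$. A uniformly best strategy would therefore have $\Elow\ge\Gs$ everywhere. Recommending its top-ranked arm would contradict Theorem~\ref{thm:four}.
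\end{proof}

For three equally spaced means, the best static proportions are $1:\sqrt2:1$. The static oracle then needs $(3+2\sqrt2)/4\approx1.46$ times the budget of DC, asymptotically, for the same error probability.

\section{Discussion and related work}
\label{sec:related}

\subsection{The existence of a complexity}
\citet{CL} show that fixed-budget BAI loses a factor of order $\log K$ on some models. \citet{Degenne} rules out a complexity for two Bernoulli arms and for many Gaussian arms, and \citet{Goldberger} does so for all $K\ge3$. These non-existence results concern classes that contain the static allocations. The class of small-gap optimal strategies does not contain them. Theorem~\ref{thm:three} shows that this class has a complexity for three arms. The closest earlier result of this kind is that of \citet{WAP}, for stable strategies with two Bernoulli arms.

\citet{Degenne} also proposes that a complexity, when it exists, is that of the static oracle. Corollary~\ref{cor:rank} shows that this principle does not hold for every identification task. There is no conflict with his lower bound of one on the maximal difficulty ratio, because that ratio is a supremum over models. In our example, the ratio of the static exponent to $\Gs$ is below one everywhere, and it tends to one as one of the two gaps grows.

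\subsection{Small gaps and worst-case guarantees}
The two-armed analysis of \citet{Kato22} is revisited by \citet{Kato23}, and \citet{KIIK} study a small-gap regime with several arms and contexts. These results concern the limit of vanishing gaps. \citet{KTH} and \citet{KK} optimize the worst case of a normalized exponent over all models. Our criterion is different: we ask for equality with the instance-wise bound $\Gamma$. At one given model this is easy to arrange, as the tailored strategy above illustrates. Corollary~\ref{cor:vote} obtains it near all simple ties with one strategy that has no information about the means.

\subsection{Ties among suboptimal arms}
\citet{Komiyama} found that the Bayes optimal algorithm can have polynomially decaying frequentist regret when two suboptimal arms tie. \citet{LW} prove that every consistent procedure whose proportions converge to the static oracle has exponent zero at such ties. They also show that a positive exponent is possible for distinct means and known variances. Theorem~\ref{thm:lower} uses the same mechanism. It assumes no allocation rule, and it gives a bound at every model that is sharp for three arms with a common variance.

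\section{Conclusion}
Under a small top gap, the lower bound of \citet{KCG} can be attained exactly with any number of arms and unknown bounded variances. The price is that the exponent is limited by the closest pair of arms, and vanishes when two suboptimal arms tie. For three arms with a common variance we determined this price exactly, and obtained the complexity of ranking as a consequence. We have not determined the largest $c$ such that one strategy attains $\Gamma$ on $\{\Delta\le c\gamma\}$ for $K\ge4$; with a common variance it lies between $1/3$ and $1$. We also do not claim that the thresholds for unequal variances are sharp.

\appendix

\section{Proofs of the lower bounds}
\label{app:lower}
Let $\nu,\lambda\in\mathcal M$ have the same variances, and write $\lambda_a$ for the means of $\lambda$. Let $T_a$ be the number of draws from arm $a$. Lemma~1 of \citet{KCG} states that, for every event $\mathcal E$ determined by the experiment,
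\[
\sum_a\Ebb_\lambda[T_a]\frac{(\lambda_a-\mu_a)^2}{2\sigma_a^2}\ge\operatorname{kl}\big(\Pbb_\lambda(\mathcal E),\Pbb_\nu(\mathcal E)\big),
\]
where $\operatorname{kl}$ is the binary relative entropy. It satisfies $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$. Suppose that the strategy is consistent and $a^*(\lambda)\ne a^*(\nu)$. Taking $\mathcal E=\{\hat a_T\ne a^*(\nu)\}$ gives
\begin{equation}\label{eq:com}
-\frac1T\log\Pbb_\nu\big(\hat a_T\ne a^*(\nu)\big)\le\sum_a\frac{\Ebb_\lambda[T_a]}{T}\,\frac{(\lambda_a-\mu_a)^2}{2\sigma_a^2}+o(1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kcg}]
Fix $a\ne a^*$ and $\eta>0$. Lower $\mu_{a^*}$ by $\sigma_{a^*}(\rho_{a^*a}+\eta)$, raise $\mu_a$ by $\sigma_a(\rho_{a^*a}+\eta)$, and perturb slightly to make all means distinct. The resulting model $\lambda$ has a different best arm, and each divergence in \eqref{eq:com} is at most $(\rho_{a^*a}+2\eta)^2/2$. Let $\eta\to0$.
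\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:kcg}, it suffices to show $\Eup(\nu)\le\rho_{jk}^2/2$ for two suboptimal arms $j,k$ with $\mu_j\ge\mu_k$. Choose $x$ such that $\mu_j=x+\sigma_j\rho_{jk}$ and $\mu_k=x-\sigma_k\rho_{jk}$. Let $\lambda^\delta$ have the variances of $\nu$, the means $x+\sigma_j\delta$ and $x-\sigma_k\delta$ on arms $j$ and $k$, and fixed distinct means below $x$ on the other arms. Then $\lambda^0$ is a simple tie. For small $\delta>0$, the best arm of $\lambda^\delta$ is $j$, the best arm of $\lambda^{-\delta^2}$ is $k$, and $\Gamma(\lambda^\delta)=\delta^2/2$.

Let $v(\delta)$ be the limit superior of the expected fraction of the budget spent outside $\{j,k\}$ under $\lambda^{-\delta^2}$. Apply \eqref{eq:com} to the pair $(\lambda^\delta,\lambda^{-\delta^2})$. These models differ only on $j$ and $k$, so
\[
\Elow(\lambda^\delta)\le(1-v(\delta))\frac{(\delta+\delta^2)^2}2=(1-v(\delta))(1+\delta)^2\,\Gamma(\lambda^\delta).
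\]
Small-gap optimality forces $v(\delta)\to0$ as $\delta\to0$. Now apply \eqref{eq:com} to the pair $(\nu,\lambda^{-\delta^2})$. For a constant $C$ independent of $\delta$,
\[
\Eup(\nu)\le\frac{(\rho_{jk}+\delta^2)^2}2+Cv(\delta).
\]
Let $\delta\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}
Relabel the arms so that $1$ is the leader and $2$ is the runner-up. Translate so that $m_1=0$ and $m_2=-g$. Write
\[
b=a^*,\qquad x_a=-\mu_a,\qquad L=R\rho,\qquad F_a=w_a(q_a-\rho^2).
\]
By \eqref{eq:rho}, the numbers $x_a$ with $a\ne b$ are at least $6L$ apart.

\paragraph{Step 1: the loss on the arms $a\ge3$.}
For $a\ge3$, put $z=g/|m_a|\in(0,1]$. Since $\sigma_a\le1$,
\begin{equation}\label{eq:Fa}
F_a\ge\hat\sigma_az^2\big[(|m_a|-x_a)^2-\rho^2\big]=\hat\sigma_a\big[(g-zx_a)^2-z^2\rho^2\big].
\end{equation}
Thus $F_a\ge-\rho^2$ always, and $F_a\ge0$ if $x_a\le g-\rho$. If $x_a>\rho$, minimizing over $z\in\mathbb R$ gives
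\begin{equation}\label{eq:Fa2}
F_a\ge-\frac{g^2\rho^2}{x_a^2-\rho^2}.
\end{equation}
For $x>3L$, we have
\[
\frac1{x^2-\rho^2}\le\frac1{x^2-9L^2}=\frac1{6L}\int_{x-3L}^{x+3L}\frac{dy}{y^2}.
\]
These intervals do not overlap for different suboptimal arms. Hence, for every $X>3L$,
\begin{equation}\label{eq:tail}
\sum_{a\ge3,\ a\ne b,\ x_a\ge X}F_a\ \ge\ -\frac{g^2\rho^2}{6L(X-3L)} .
\end{equation}

Let $W=-\sum_{a\ge3,\,a\ne b}F_a$. Among the arms in this sum with $x_a>g-\rho$, at most one has $x_a<g+3L$. Using \eqref{eq:tail} with $X=g+3L$ for the others, we obtain
\begin{equation}\label{eq:W1}
W\le\rho^2+\frac{\rho g}{6R}.
\end{equation}
Suppose that all arms in the sum have $x_a\ge3.5L$. Then at most one has $x_a<9.5L$, and \eqref{eq:Fa2} and \eqref{eq:tail} give
\begin{equation}\label{eq:W2}
W\le\frac{g^2}{R^2}\Big(\frac1{11.25}+\frac1{39}\Big)\le\frac{g^2}{8R^2}.
\end{equation}

\paragraph{Step 2: the case $b\in\{1,2\}$.}
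Let $j$ be the other arm in $\{1,2\}$, and let $g'=m_b-m_j=\pm g$. We must show that $F_1+F_2-W\ge-2\rho g'$. Define
\[
u=\mu_b-\mu_j-\rho(\sigma_b+\sigma_j),\qquad
\varepsilon_b=\mu_b-m_b-\rho\sigma_b,\qquad
\varepsilon_j=m_j-\mu_j-\rho\sigma_j .
\]
Then $u\ge0$ by \eqref{eq:rho}, and $\varepsilon_b+\varepsilon_j=u-g'$. For $a\in\{1,2\}$ we have $w_a=\hat\sigma_a$, and expanding the square verifies the identity
\[
F_a=2\rho\varepsilon_a+\frac{\hat\sigma_a}{\sigma_a^2}\Big(\varepsilon_a+\frac{\rho\sigma_a(\hat\sigma_a-\sigma_a)}{\hat\sigma_a}\Big)^2+(\hat\sigma_a-\sigma_a)^2\Big(\frac{\hat\sigma_a}{\sigma_a^2}-\frac{\rho^2}{\hat\sigma_a}\Big).
\]
Since $(y+y')^2\ge y^2/2-y'^2$,
\[
F_a\ge2\rho\varepsilon_a+\frac{\hat\sigma_a\varepsilon_a^2}{2\sigma_a^2}+(\hat\sigma_a-\sigma_a)^2\Big(\frac{\hat\sigma_a}{\sigma_a^2}-\frac{2\rho^2}{\hat\sigma_a}\Big)\ge2\rho\varepsilon_a+\frac{\varepsilon_a^2}{2R}.
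\]
The last step uses $\hat\sigma_a=\sigma_a$ if $R=1$, and $2\rho^2\le R^{-2}\le\hat\sigma_a^2/\sigma_a^2$ if $R>1$. With $\varepsilon=|\varepsilon_b|+|\varepsilon_j|$, we get
\[
F_1+F_2\ge-2\rho g'+P,\qquad P=2\rho u+\frac{\varepsilon^2}{4R},\qquad g\le u+\varepsilon .
\]
It remains to show $P\ge W$. By \eqref{eq:W1},
\[
P-W\ge\frac{11}6\rho u+\frac\varepsilon R\Big(\frac\varepsilon4-\frac\rho6\Big)-\rho^2 .
\]
The middle term is always at least $-\rho^2/36$, so the right side is positive if $u\ge\rho$. If $\varepsilon\ge2.5L$, the middle term is at least $\frac{55}{48}\rho^2$, and the right side is again positive.

Suppose now that $u<\rho$ and $\varepsilon<2.5L$. Every $a\ge3$ satisfies $\mu_a<\mu_b<\mu_j+3\rho$, so the separation of the suboptimal arms gives $x_a\ge x_j+6L$. Also $x_j=-m_j+\varepsilon_j+\rho\sigma_j\ge-2.5L$. Hence \eqref{eq:W2} applies. By the Cauchy--Schwarz inequality,
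\[
P\ge2u^2+\frac{\varepsilon^2}{4R}\ge\frac{(u+\varepsilon)^2}{1/2+4R}\ge\frac{g^2}{8R^2}\ge W .
\]

\paragraph{Step 3: the case $b\ge3$.}
Put $e_1=x_1$, $e_2=x_2-g$, $e_3=(g-(x_1)_+)_+$, and $H=e_1^2+e_2^2+e_3^2$. Since $x_b<x_1$, we have $zx_b\le(x_1)_+$ for all $z\in(0,1]$. So \eqref{eq:Fa} gives $F_b\ge e_3^2/R-\rho^2$. Also $F_a\ge e_a^2/R-\rho^2$ for $a=1,2$. Together with \eqref{eq:W1},
\[
\sum_aF_a\ge\frac HR-4\rho^2-\frac{\rho g}{6R}.
\]
To bound this below by $2\rho g$, it suffices to prove $H\ge4L^2+\frac{13}6Lg$. Arms $1$ and $2$ are suboptimal, so $|x_1-x_2|\ge6L$. By homogeneity we may take $L=1$.

If $g\ge6$, then $|e_1|+e_3\ge g$ gives $H\ge g^2/2\ge3g\ge4+\frac{13}6g$. If $g<6$, then $4+\frac{13}6g<17$, and there are three possibilities.
\begin{itemize}
\item If $x_2\le x_1-6$, then $e_1-e_2\ge6$, so $H\ge18$.
\item If $x_2\ge x_1+6$ and $x_1\ge0$, then $e_2+e_3\ge x_2-x_1\ge6$, so $H\ge18$.
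\item If $x_2\ge x_1+6$ and $x_1<0$, then $e_3=g$ and $e_2-e_1\ge6-g$. Therefore
\[
H-4-\tfrac{13}6g\ge g^2+\tfrac12(6-g)^2-4-\tfrac{13}6g=\tfrac32g^2-\tfrac{49}6g+14 ,
\]
which is positive because $(49/6)^2<84$.
\end{itemize}
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:three}}
\label{app:three}

\subsection{Two inequalities at an empirical tie}
\begin{lemma}\label{lem:static}
Let $\mu_1,\mu_2,\mu_3$ be at least $2\rho$ apart, let $0<k\le N$, and let $x,d\in\mathbb R$. Then
\begin{align}
N(x-\mu_1)^2+N(x-\mu_2)^2+k(x-d-\mu_3)^2&\ge(2N+k)\rho^2-\frac2{15}kd^2,\label{eq:s1}\\
N(x-\mu_1)^2+k(x-\mu_2)^2+N(x-d-\mu_3)^2&\ge(2N+k)\rho^2-\frac{2N^2d^2}{5k}.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Translate so that $x=0$. For \eqref{eq:s1}, put $c=(\mu_1+\mu_2)/2$ and $\theta=|\mu_1-\mu_2|/2\ge\rho$. The left side equals $2N\theta^2+2Nc^2+k(d+\mu_3)^2$. If $\mu_3$ lies between $\mu_1$ and $\mu_2$, then $\theta\ge2\rho$ and the first term suffices. Otherwise $|c-\mu_3|\ge3\rho$, and
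\[
2c^2+(d+\mu_3)^2\ge\tfrac23(d+\mu_3-c)^2\ge\tfrac23(3\rho-|d|)_+^2\ge\rho^2-\tfrac2{15}d^2 .
\]
In the last step, the difference of the two sides is $5(\rho-\frac25|d|)^2$ if $|d|\le3\rho$, and the right side is negative otherwise. Since $k\le N$, this proves \eqref{eq:s1}.

For \eqref{eq:s2}, let $(p_1,p_2,p_3)=(N,k,N)$ and $s=2N+k$. Consider the seminorm
\[
\|v\|^2=\min_{c\in\mathbb R}\sum_ap_a(v_a-c)^2=\frac1s\sum_{a<b}p_ap_b(v_a-v_b)^2 .
\]
With $m=(0,0,-d)$, the left side of \eqref{eq:s2} is at least $\|m-\mu\|^2$, and $\|m\|^2=N(N+k)d^2/s$. All three gaps of $\mu$ are at least $2\rho$, and one is at least $4\rho$. Hence $\|\mu\|^2\ge B\rho^2$, where $B=(4N^2+20Nk)/s$. Note that $B-s=k(16N-k)/s>0$. For $\beta\in(0,1)$, every seminorm satisfies $\|m-\mu\|^2\ge\beta\|\mu\|^2-\frac\beta{1-\beta}\|m\|^2$. Taking $\beta=s/B$ gives
\[
\|m-\mu\|^2\ge s\rho^2-\frac{sN(N+k)}{k(16N-k)}\,d^2\ge s\rho^2-\frac{2N^2d^2}{5k}.\qedhere
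\]
\end{proof}

\subsection{Reduction to an empirical tie}
Suppose that the ranking is wrong. Label the arms so that $\mu_1>\mu_2$ while the final averages satisfy $m_1\le m_2$.

We interpolate the run continuously. During the initialization and during each step, the weights of the new batches grow from zero at a common speed. The total weight $t$ runs over $[0,M]$. Let $Q(t)$ be the weighted sum of the terms $(y_i-\mu_{a_i})^2$ at time $t$. It is at most the sum in Lemma~\ref{lem:three}.

Define the \emph{completion} at time $t$ as follows. Divide the remaining weight $M-t$ between arms $1$ and $2$ so that their counts become as equal as possible. Fill this weight with the noise-free values $\mu_1$ and $\mu_2$, which leaves $Q(t)$ unchanged. The completed average of arm $1$ minus that of arm $2$ is continuous in $t$. It is positive at $t=0$ and nonpositive at $t=M$. So at some $t_0\in(0,M]$ the two completed averages have a common value $x$. Let $N_a^+$ be the completed counts at $t_0$, which sum to $M$, and let $Q=Q(t_0)$. We show that $Q\ge(M-3)\rho^2$.

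We use the following decomposition. Suppose that arm $a\in\{1,2\}$ has count $N_a$ and average $m_a$ at some time before $t_0$. Apply Jensen's inequality separately to its data before and after that time. This shows that its contribution to $Q$ is at least
\begin{equation}\label{eq:I}
N_a^+(x-\mu_a)^2+I_a,\qquad I_a=\frac{N_aN_a^+}{N_a^+-N_a}(x-m_a)^2\ge N_a(x-m_a)^2 .
\end{equation}
If $N_a^+=N_a$, then $x=m_a$ and we set $I_a=0$.

Suppose first that, after the initialization, no step beginning before $t_0$ samples arm $3$. All such steps are then duels of $\{1,2\}$. Hence $N_1^+=N_2^+\ge(M-2)/2$, and $Q\ge(M-2)\rho^2$.

Otherwise, consider the last step that begins before $t_0$ and samples arm $3$. From now on, $N_a$, $m_a$ and $r$ refer to the beginning of this step. Let $e\in(0,1]$ be the weight that each of its batches has reached at time $t_0$. Then $N_3^+=N_3+e$, and arm $3$ contributes at least $N_3(m_3-\mu_3)^2$ to $Q$.

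\subsection{The step is a catch-up}
Here $N_1=N_2=N\ge N_3=N'$, and $\{1,2\}$ is not critical. Translate so that $(m_1,m_2,m_3)=(h,-h,-G)$. All later steps before $t_0$ are duels of $\{1,2\}$. Thus $N_1^+=N_2^+=N^+$, with $2N^++N'=M-e$ and $N^+\le N+r/2$.

Since \eqref{eq:crit} fails, $h\neq0$, and hence $N^+>N$. Put $A=NN^+/(N^+-N)$, so that $A\ge N(2N+r)/r$. The failure of \eqref{eq:crit} then gives $2Ah^2\ge\frac2{15}N'G^2$. With $c$ and $\theta$ as in the proof of Lemma~\ref{lem:static}, \eqref{eq:I} yields
\[
Q\ge2A(h^2+x^2)+2N^+\big((x-c)^2+\theta^2\big)+N'(G+\mu_3)^2 .
\]
Since $1/A+1/N^+=1/N$, we have $Ax^2+N^+(x-c)^2\ge Nc^2$. Therefore
\[
Q\ge2Ah^2+2(N^+-N)\theta^2+\big[N\mu_1^2+N\mu_2^2+N'(G+\mu_3)^2\big].
\]
Applying \eqref{eq:s1} to the bracket and using $\theta\ge\rho$, we obtain $Q\ge(2N^++N')\rho^2\ge(M-1)\rho^2$.

\subsection{The step is a duel}
The sign of $\mu_1-\mu_2$ is no longer used, so we may assume that the duel is between arms $1$ and $3$. Then $N_1=N_3=N\ge N_2=N'\ge2$. Translate so that $(m_1,m_2,m_3)=(h,-G,-h)$. Put $d=x+h$ and $I=I_1+I_2$. By \eqref{eq:I},
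\begin{equation}\label{eq:duel}
Q\ge I+N_1^+(x-\mu_1)^2+N_2^+(x-\mu_2)^2+N(x-d-\mu_3)^2 .
\end{equation}
Condition \eqref{eq:crit} gives $15Nh^2\le N'G^2$ and $30N^2h^2\le rN'G^2$. Moreover,
\[
\sqrt{N'}\,|G|\le\sqrt{N'}\,|x+G|+\sqrt N\,|x-h|+\sqrt N\,|h|\le\sqrt{2I}+\sqrt{N'}\,|G|/\sqrt{15},
\]
so $N'G^2\le4I$. We will use
\begin{equation}\label{eq:h}
Nh^2\le\frac4{15}I,\qquad N^2h^2\le\frac2{15}rI,\qquad d^2\le2(x-h)^2+8h^2 .
\end{equation}

Each later step before $t_0$ is a catch-up of arm $2$ or a duel of $\{1,2\}$. In these steps and in the completion, arm $1$ gains weight only after arm $2$ has caught up with it. There are therefore two cases.

\emph{Case 1: $N_1^+=N_2^+\ge N+e$.} Apply \eqref{eq:s1} to \eqref{eq:duel}, with counts $(N_1^+,N_1^+,N)$. This gives $Q\ge(M-1)\rho^2+I-\frac2{15}Nd^2$. By \eqref{eq:I} and \eqref{eq:h}, $Nd^2\le(2+\frac{32}{15})I\le5I$. Hence $Q\ge(M-1)\rho^2$.

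\emph{Case 2: $N_2^+<N_1^+=N+e$.} Here $N_2^+=N'+r-2e\ge r$. Thus $r<N+1$, and $r\le N$ because both are integers. Put $k=\min\{N_2^+,N\}$. Then $k\ge\max\{r,2\}$ and $2N+k\ge M-3$. Reduce the counts in \eqref{eq:duel} to $(N,k,N)$ and apply \eqref{eq:s2}:
\[
Q\ge(M-3)\rho^2+I-\frac{2N^2d^2}{5k}.
\]
Since $N_1^+-N=e\le1$, the definition of $I_1$ gives $N^2(x-h)^2\le I$. By \eqref{eq:h},
\[
\frac{2N^2d^2}{5k}\le\frac{4I}{5k}+\frac{32rI}{75k}\le\Big(\frac25+\frac{32}{75}\Big)I\le I .
\]
Hence $Q\ge(M-3)\rho^2$ in every case.\qed

\section{Proof of Theorem~\ref{thm:four}}
\label{app:four}
In all mean vectors below, arm $a\ge5$ has mean $3-2a$, and we display only the first four coordinates. The four models form two pairs of the form $\mu^\pm=c\pm u$, where $u$ vanishes on the arms $a\ge5$:
\[
\text{pair I:}\ \ (0,0,-3,-5)\pm(1,-1,0,0),\qquad
\text{pair II:}\ \ (1,-1,4,4)\pm(0,0,1,-1).
\]
Each model has $\Delta=\gamma=2$. The two models of a pair have different best arms.

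Fix a strategy, and let $\epsilon=1/100$ and $T_1=\lfloor\epsilon^2T\rfloor$. We define a law $\Qbb$ under which $X_t\sim\mathcal N(\lambda_{t,A_t},1)$, for predictable mean vectors $\lambda_t$. For $t\le T_1$, let $\lambda_t=(\epsilon,-\epsilon,-3,-5)$. Let $v$ be the fraction of these $T_1$ draws taken outside the arms $\{1,2\}$. Select pair I if $v\ge2\epsilon^2$, and pair II otherwise. For the selected pair, put
\[
C_\pm=\sum_{t\le T_1}\big(\lambda_{t,A_t}-\mu^\pm_{A_t}\big)^2 .
\]
A draw from arm $a$ contributes $(\lambda_{t,a}-c_a)^2+u_a^2$ to $(C_++C_-)/2$. For pair I, the average contribution is $(1-v)(1+\epsilon^2)$. For pair II, it is at most $(1-\epsilon)^2+82v$. By the selection rule, in both cases
\[
\frac{C_++C_-}2\le(1-\epsilon^2)T_1 .
\]

For $t>T_1$, let $\lambda_t=c+\theta u$, where $\theta=(C_+-C_-)/(4(T-T_1))$. Then $|\theta|\le T_1/(2(T-T_1))$. For a model $\nu$, define $C_\nu=\sum_{t\le T}(\lambda_{t,A_t}-\mu_{A_t})^2$. On every sample path, both models of the selected pair satisfy
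\begin{align*}
C_\nu\le C_\pm+(T-T_1)(1\mp\theta)^2&=\frac{C_++C_-}2+(T-T_1)(1+\theta^2)\\
&\le T-\epsilon^2T_1+\frac{T_1^2}{4(T-T_1)}\le T-\frac{\epsilon^2T_1}2 .
\end{align*}
The recommendation is wrong for at least one model of the selected pair. So for each $T$, one of the four models satisfies
\[
\Qbb\big(\hat a_T\ne a^*(\nu),\ C_\nu\le T-\epsilon^2T_1/2\big)\ge\tfrac14 .
\]
For this model,
\[
\log\frac{d\Qbb}{d\Pbb_\nu}=\frac{C_\nu}2+\sum_{t\le T}(\lambda_{t,A_t}-\mu_{A_t})(X_t-\lambda_{t,A_t}).
\]
The last sum is a centered $\Qbb$-martingale with variance $O(T)$. By Chebyshev's inequality, it is at most $T^{2/3}$ with probability tending to one. Changing the measure gives, for all large $T$,
\[
\Pbb_\nu\big(\hat a_T\ne a^*(\nu)\big)\ge\frac15\exp\Big(-\frac T2+\frac{\epsilon^2T_1}4-T^{2/3}\Big).
\]
One of the four models occurs for infinitely many $T$. It satisfies $\Elow(\nu)\le\frac12-\frac{\epsilon^4}4$.\qed

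\end{document}
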